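# A short proof of the inequalities behind three 2-approximation algorithms for the feedback vertex set problem in undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak, Goemans, Hochbaum and Williamson derived the guarantees of three 2-approximation algorithms for the undirected feedback vertex set problem from one theorem on degree sums. We give a short proof of the whole theorem, in which both upper bounds come from a single count of the degrees in a tree, and we recover the three guarantees. We also show that the plainest of the algorithms, that of Becker and Geiger, already certifies that the main integer program of Chudak et al. has integrality gap at most two. This bound can therefore be proved without semidisjoint cycles or block decompositions.

*Keywords:* Approximation algorithms; Feedback vertex set; Integrality gap

---

A *feedback vertex set*, or *fvs*, of an undirected graph $G=(V,E)$ is a set of vertices whose deletion leaves a forest. Given weights $w_v\ge 0$, it is NP-hard to find an fvs $F$ of least weight $w(F)=\sum_{v\in F}w_v$ [6]. Bafna, Berman and Fujito [1] and Becker and Geiger [2] found *2-approximation algorithms*, which run in polynomial time and return an fvs of at most twice the least weight.

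Chudak, Goemans, Hochbaum and Williamson [5] recast both as primal–dual algorithms and added a third. They also gave an integer program for the problem with *integrality gap* at most two, meaning that its optimum is at most twice that of its linear relaxation. All of these results rest on their Theorem 1.1, which gives two lower bounds and two upper bounds on the degree sum of an fvs. The lower bounds are immediate, and the work lies in the upper bounds.

Textbook accounts of the factor two appear in [7, Ch. 6] and [8, Section 14.2]. Chandrasekaran, Chekuri, Fiorini, Kulkarni and Weltge [3] carried the primal–dual analysis over to other relaxations. Recently, Chandrasekaran, Chekuri and Kulkarni [4] obtained the factor two by iterative rounding, using a considerably longer argument about extreme points.

This note simplifies the analysis in two ways. First, we obtain both upper bounds by summing one inequality over trees of the remaining forest. The proof needs no auxiliary graph, extremal choice or induction, and no cases according to the number of trees or the size of the fvs. Second, we show that the first upper bound, in the form our proof gives it, suffices for the integrality gap. The proof in [5] uses the second bound, and with it an algorithm that must look for special cycles or blocks.

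Section 1 proves the theorem and compares the proof with earlier ones. Section 2 recalls the integer programs. Sections 3, 4 and 5 deduce the guarantees of the three algorithms, and Section 5 also contains the new proof of the integrality gap.

## 1. The inequalities

Graphs are finite and simple. We write $d(v)$ for the degree of $v$, and $\tau$ for the least number of vertices in an fvs of $G$. For $S\subseteq V$, the induced subgraph $G[S]$ has edge set $E[S]$ and degrees $d_S(v)$, and we put $b(S)=|E[S]|-|S|+1$. We identify trees and cycles with their vertex sets when convenient. A cycle is *semidisjoint* if all its vertices, with at most one exception, have degree two in the graph.

Let $F$ be an fvs. A *witness cycle* for $v\in F$ is a cycle that meets $F$ exactly in $v$. Such a cycle exists if and only if $F-v$ is not an fvs. We call $F$ *minimal* if all its vertices have witness cycles, and *almost minimal* if all but at most one do.

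**Theorem 1.1** (Chudak et al. [5]). *Let $F$ be an fvs of a graph $G=(V,E)$ with at least one edge. Then*

$$\sum_{v\in F}(d(v)-1)\ \ge\ b(V), \tag{1}$$

$$\sum_{v\in F}d(v)\ \ge\ b(V)+\tau. \tag{2}$$

*Suppose further that $G$ has minimum degree at least two. If $F$ is minimal, then*

$$\sum_{v\in F}d(v)\ \le\ 2(b(V)+\tau)-2. \tag{3}$$

*If $F$ is almost minimal, and $G$ either has no semidisjoint cycle or is a cycle, then*

$$\sum_{v\in F}(d(v)-1)\ \le\ 2b(V)-1. \tag{4}$$

Under the hypotheses of (3), the proof gives a little more. It finds, in polynomial time, some number $t$ of vertex-disjoint cycles such that

$$\sum_{v\in F}d(v)\ \le\ 2(b(V)+t)-2. \tag{3$'$}$$

This implies (3), since an fvs needs a different vertex for each of these cycles.

**Proof.** The lower bounds follow from the usual edge count. If $F\ne V$, the forest $G-F$ has at most $|V|-|F|-1$ edges, and all other edges meet $F$. Hence $|E|\le |V|-|F|-1+\sum_{v\in F}d(v)$, which is (1). If $F=V$, then (1) says $|E|\ge1$. Adding $|F|\ge\tau$ to (1) gives (2).

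For the upper bounds, define the *excess* of $U\subseteq V$ by $\operatorname{ex}(U)=\sum_{u\in U}(d(u)-2)$. Fix a witness cycle $C_v$ for each $v\in F$ that has one, and assign $v$ to the component of $G-F$ containing the path $C_v-v$. Let $T_1,\dots,T_t$ be the components that receive a vertex, and let $T_i$ receive $a_i\ge1$ vertices.

The degree sum of the tree $T_i$ counts its own $|T_i|-1$ edges twice. It also counts at least two edges from each assigned vertex. Therefore

$$\operatorname{ex}(T_i)\ \ge\ 2a_i-2. \tag{5}$$

Since no vertex has negative excess, we also have

$$\operatorname{ex}(F)+\sum_i\operatorname{ex}(T_i)\ \le\ \operatorname{ex}(V)\ =\ 2b(V)-2. \tag{6}$$

If $F$ is minimal, then $|F|=\sum_i a_i$, so (5) and (6) give

$$\sum_{v\in F}d(v)\ =\ \operatorname{ex}(F)+\sum_i 2a_i\ \le\ 2b(V)-2+2t.$$

For each $i$, take the cycle $C_v$ of any one vertex $v$ assigned to $T_i$. These $t$ cycles use different trees and different vertices of $F$, so they are disjoint. This proves (3′) and (3).

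If $F$ is almost minimal, then $|F|\le1+\sum_i a_i$. When $G$ has no semidisjoint cycle, each path $C_v-v$ contains a vertex of degree at least three. Thus $\operatorname{ex}(T_i)\ge\max\{1,\,2a_i-2\}\ge a_i$, and (6) gives

$$\sum_{v\in F}(d(v)-1)\ =\ \operatorname{ex}(F)+|F|\ \le\ \operatorname{ex}(F)+\sum_i a_i+1\ \le\ 2b(V)-1.$$

When $G$ is a cycle, an almost minimal fvs is a single vertex, and both sides of (4) equal 1. □

The ingredients of this proof come from earlier work. Becker and Geiger [2, Lemma 5] already charge the vertices of a minimal fvs to the quantities $d(u)-2$ outside it. They do so by dismantling the union of the witness cycles step by step, with cases according to the branch vertices encountered. Inequality (5) replaces that procedure.

The closest argument is that of Chudak et al. [5], which also uses the two edges that a witness cycle sends into a tree. They turn (3) and (4) into bounds on the cut around $F$ and pass to a weighted bipartite graph with designated edges. For (3) they argue from a maximum family of disjoint witness cycles. For (4) they reweight the designated edges when there are several trees, and treat a single tree separately for $|F|=1$, $|F|=2$ and $|F|\ge3$. Lemma 13 of [3] takes a similar route to a bound of type (4), for minimal sets in graphs without semidisjoint cycles.

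Our proof counts the same edges, but measures each tree by its excess. The total number of trees then drops out, trees that receive no vertex can be ignored, and the disjoint cycles can be read off, one per tree. The two separate arguments reduce to (5).

## 2. The integer programming formulations

Let $\mathcal S$ be the family of sets $S\subseteq V$ with $E[S]\neq\emptyset$. The main formulation of [5], and the dual of its linear relaxation with $x\ge0$, are

$$(IP)\qquad \min\Big\{\sum_v w_vx_v\ :\ \sum_{v\in S}(d_S(v)-1)x_v\ge b(S)\ \ (S\in\mathcal S),\quad x\in\{0,1\}^V\Big\},$$

$$(D)\qquad \max\Big\{\sum_{S\in\mathcal S} b(S)y_S\ :\ \sum_{S\ni v}(d_S(v)-1)y_S\le w_v\ \ (v\in V),\quad y\ge0\Big\}.$$

Let $\tau(S)$ be the value of $\tau$ for $G[S]$. The second formulation, $(IP')$, has the constraints $\sum_{v\in S}d_S(v)x_v\ge b(S)+\tau(S)$ instead. Its relaxation has the dual

$$(D')\qquad \max\Big\{\sum_{S\in\mathcal S} (b(S)+\tau(S))y_S\ :\ \sum_{S\ni v}d_S(v)y_S\le w_v\ \ (v\in V),\quad y\ge0\Big\}.$$

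If $F$ is an fvs of $G$, then $F\cap S$ is an fvs of $G[S]$. By (1) and (2), the incidence vector of $F$ is therefore feasible for both programs. Conversely, a vector that vanishes on a cycle $C$ violates the constraint for $S=C$ in each program, because $b(C)\ge1$. So both programs describe the problem exactly. By weak duality, the value of any feasible solution of $(D)$ or $(D')$ is at most the least weight of an fvs.

## 3. The algorithm of Bafna, Berman and Fujito

Fig. 1 shows the three algorithms in the form given in [5], with the removal of isolated vertices made explicit. The deduction of their guarantees from Theorem 1.1 also follows [5]. We include it to keep the note self-contained.

> Start with $F=\emptyset$, $V'=V$ and $y=0$. While $F$ is not an fvs:
>
> 1. As long as $G[V']$ has a vertex of degree at most one, delete it from $V'$.
> 2. Choose $S\subseteq V'$ as in the table.
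> 3. Raise $y_S$, possibly by zero, until some $v\in S$ satisfies $\sum_{U\ni v}c_U(v)y_U=w_v$.
> 4. Move one such $v$ from $V'$ to $F$.
>
> Then scan $F$ from its newest vertex to its oldest, discarding each vertex whose removal leaves an fvs. Return the resulting set $F'$, together with $y$.

| Version | Choice of $S$ | $c_S(v)$ |
|---|---|---|
| A (Bafna et al.) | a semidisjoint cycle of $G[V']$ if there is one, otherwise $V'$ | $d_S(v)-1$ |
| B (Chudak et al.) | an endblock of $G[V']$ | $d_S(v)-1$ |
| C (Becker–Geiger) | $V'$ | $d_S(v)$ |

*Fig. 1. The three primal–dual algorithms.*

Step 1 destroys no cycle. Hence, throughout the loop, the cycles of $G[V']$ are exactly the cycles of $G$ that avoid $F$. In particular, $V'\ne\emptyset$ in step 2. In each version $G[S]$ has minimum degree at least two (for version B, see Section 4), so $c_S(v)\ge1$ and step 3 is well defined. There are at most $|V|$ iterations, and the running time is polynomial.

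Step 3 maintains $\sum_{S\ni v}c_S(v)y_S\le w_v$ for all $v$. Thus $y$ is feasible for $(D)$ in versions A and B, and for $(D')$ in version C. Equality holds for every vertex that has entered $F$, so

$$w(F')=\sum_S y_S\sum_{v\in F'\cap S}c_S(v). \tag{7}$$

The next lemma lets us apply Theorem 1.1 to the inner sums.

**Lemma 3.1.** *Let $V'$ and $S$ be the sets in step 2 of some iteration. The fvs $F'\cap S$ of $G[S]$ is minimal if $S=V'$. It is almost minimal if at most one vertex of $S$ has a neighbor in $V'-S$.*

**Proof.** Let $v\in F'\cap S$. When the final scan kept $v$, some cycle $C$ met the current fvs exactly in $v$. That fvs contained $F'$. It also contained all vertices chosen before the given iteration, since they are older than $v$. Hence $C$ lies in $G[V']$ and meets $F'$ exactly in $v$. This proves the first claim.

For the second, choose $x\in S$ so that no edge joins $S-x$ to $V'-S$. If $v\ne x$, then $C-x$ is connected and contains $v$, so it lies in $S-x$. Thus $C$ is a witness cycle for $v$ in $G[S]$. □

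**Theorem 3.2** ([5, Theorem 3.1]). *Version A returns an fvs $F'$ and a feasible solution $y$ of $(D)$ with*

$$w(F')\le 2\sum_S b(S)y_S-\sum_S y_S. \tag{8}$$

*In particular, it is a 2-approximation algorithm.*

**Proof.** A semidisjoint cycle has no chord, and at most one of its vertices has a neighbor off the cycle. So in every iteration $G[S]$ is a cycle or has no semidisjoint cycle, and $F'\cap S$ is almost minimal by Lemma 3.1. By (4), the inner sum in (7) is at most $2b(S)-1$. □

## 4. The endblock algorithm

An *endblock* is a block containing at most one cutvertex of the graph. Every nonempty graph has one.

**Theorem 4.1** ([5, Theorem 4.1]). *Version B returns an fvs $F'$ and a feasible solution $y$ of $(D)$ satisfying (8). In particular, it is a 2-approximation algorithm.*

**Proof.** Since $G[V']$ has minimum degree at least two, an endblock $G[S]$ is neither a single vertex nor a single edge. It is therefore 2-connected. If it has a semidisjoint cycle, it equals that cycle, because a vertex of degree at least three on the cycle would be a cutvertex of $G[S]$.

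Only a cutvertex of $G[V']$ can have a neighbor outside its block, so $F'\cap S$ is almost minimal by Lemma 3.1. Now apply (4) to the inner sums in (7). □

## 5. The algorithm of Becker and Geiger

In version C, Lemma 3.1 shows that $F'\cap S$ is a minimal fvs of $G[S]$ for each chosen set $S$. Let $t_S$ be the number of disjoint cycles of $G[S]$ supplied by (3′). Then (7) gives

$$w(F')\le 2\sum_S\big(b(S)+t_S-1\big)y_S, \tag{9}$$

where the sum is over the chosen sets.

**Theorem 5.1** ([5, Theorem 5.2]). *Version C returns an fvs $F'$ and a feasible solution $y$ of $(D')$, hence also of $(D)$, with*

$$w(F')\le2\sum_S(b(S)+\tau(S))y_S-2\sum_Sy_S.$$

*In particular, it is a 2-approximation algorithm.*

**Proof.** Use $t_S\le\tau(S)$ in (9). □

This bounds the integrality gap of $(IP')$ by two. As Chudak et al. point out, the algorithm cannot evaluate this dual solution, whose value involves the numbers $\tau(S)$. Keeping the disjoint cycles removes that difficulty and gives a certificate for $(IP)$ itself.

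**Theorem 5.2.** *From the output of version C one can compute, in polynomial time, a feasible solution $z$ of $(D)$ with*

$$w(F')\le2\sum_S b(S)z_S-2\sum_Sy_S.$$

**Proof.** For each chosen set $S$, replace each of its $t_S$ cycles by a shortest cycle on a subset of that cycle's vertices. The new cycles are still disjoint, and they have no chords. For a chordless cycle $C$ we have $b(C)=1$, and $d_C(v)-1=1$ for all $v\in C$.

Start from $z=0$. For each chosen $S$, add $y_S$ to $z_S$, and also to $z_C$ for each of its $t_S$ cycles $C$. This adds $(b(S)+t_S)y_S$ to the objective of $(D)$. Since the cycles are disjoint subsets of $S$, it adds at most $(d_S(v)-1)y_S+y_S=d_S(v)y_S$ to the left side of the constraint for $v\in S$, and nothing to the other constraints. As $y$ is feasible for $(D')$, it follows that $z$ is feasible for $(D)$. The claimed bound is now (9). □

**Corollary 5.3** ([5, Corollary 3.2]). *The integrality gap of $(IP)$ is at most two.*

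This derivation of the corollary uses neither (4) nor versions A and B.

The same reasoning gives the gap bound of [3, Theorem 4], which was proved there using semidisjoint cycles. That bound concerns vectors $x\ge0$ satisfying $\sum_{v\in S}(d_S(v)-1)x_v\ge b(S)-1$ for all $S$, and $\sum_{v\in C}x_v\ge1$ for all cycles $C$. For a chosen set $S$, adding the constraints for $S$ and its $t_S$ disjoint cycles gives $\sum_{v\in S}d_S(v)x_v\ge b(S)+t_S-1$. Hence, by (9) and the feasibility of $y$ for $(D')$,

$$w(F')\ \le\ 2\sum_Sy_S\sum_{v\in S}d_S(v)x_v\ \le\ 2\sum_vw_vx_v.$$
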